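# Locally Lipschitz semialgebraic functions as optimal values of strictly feasible second-order cone programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we consider convex conic programs over a proper semialgebraic cone whose data, including the constraint matrix, depend affinely on parameters. Where the primal and dual optimal solution sets are nonempty and bounded, the optimal value is known to be a locally Lipschitz semialgebraic function of the parameters. We prove the converse. Every locally Lipschitz semialgebraic function on an open semialgebraic set is the optimal value of such a family, with both optimal solution sets nonempty and bounded exactly on that set. Moreover, products of three-dimensional second-order cones suffice. On compact semialgebraic parameter sets we also characterize the optimal values when only the primal optimal solution set is required to be nonempty and bounded, and the uniquely determined optimal variables when both are. These are existence results, and they give no bound on the size of the programs.

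**Keywords:** convex conic programming, strong duality, optimal value function, second-order cone, Lipschitz function

**2020 MSC:** 90C25, 90C31, 14P10

## 1. Introduction

The boundedness of the optimal solution sets links conic duality with sensitivity analysis. Robinson [1] showed that it characterizes the stability of linear programs under small changes of the data. Trnovská and Hrdina [2] related it to strict feasibility for programs over general convex cones. When both optimal solution sets are nonempty and bounded, the duality gap is zero and the optimal value is a locally Lipschitz function of the data (see [3, 4]). If the cone is semialgebraic, so is this function. The aim of our paper is to show that the optimal value is subject to no other restriction, even if the data are affine in the parameters and only three-dimensional second-order cones are used.

Inverse results of this kind are known for other classes of programs. Continuous piecewise affine functions have max-min representations [5] and can be recovered from solutions of parametric linear programs [6]. Continuous maps can be recovered from parametric convex programs if arbitrary convex functions are admitted as data [7]. For a fixed class of cones, the usual question is which functions arise when the parameters enter only the right-hand side. Scheiderer [8] proved that closed convex semialgebraic sets in the plane are second-order cone representable. In higher dimensions the answer is negative: the $3\times3$ semidefinite cone has no second-order cone representation [9], and many convex semialgebraic sets have no semidefinite representation [10]. We let the parameters enter the constraint matrix as well, as the original data do in the exact duals of [11, 12]. These obstructions then disappear, and so does the need for convexity. To our knowledge, the resulting characterization is new even with arbitrary semialgebraic cones in place of second-order cones.

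The difficulty lies in the singular points of the function. A formula for a Lipschitz semialgebraic function typically contains quotients and roots that are not Lipschitz, and modelling them one by one produces unbounded variables or multipliers. We work instead with identities for the difference $f(s)-f(s')$ in which all coefficients are bounded. Several ideas behind this come from elsewhere. Conic representations were related to factorizations in [13], and to sums of squares in tensor products of real closed fields in [8]. The element $f\otimes1-1\otimes f$ underlies the Lipschitz saturation of [14]. Gluing by minima and maxima is standard in work on the Pierce–Birkhoff conjecture [15], and valuations were applied to Lipschitz geometry in [16].

Section 2 collects the required facts about conic programs, semialgebraic sets and real closed fields. Section 3 proves the identities mentioned above and is the core of the paper. In Section 4 we derive from them a minimax representation of Lipschitz semialgebraic functions. Section 5 contains the characterizations of optimal values and optimal solutions, with the main result in Theorem 12.

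## 2. Preliminaries

### 2.1. Primal and dual convex conic programs

We consider the primal-dual pair

$$\min\{c^Tx \mid Gx+g\in K\},\tag{1}$$

$$\max\{-g^Ty \mid G^Ty=c,\ y\in K^*\},\tag{2}$$

with optimal values $p^*,d^*$ and optimal solution sets $\mathcal P^*,\mathcal D^*$. Strict feasibility refers to the interiors of the cones.

**Assumption 1:** The cone $K$ is proper (convex, closed, pointed and solid) and semialgebraic.

Up to signs, (2) and (1) are the primal and the dual program of [2]. Theorem 16 and Corollary 18 of that paper give the following.

**Theorem 1.** *Let $K$ be proper.*

*a) $\mathcal P^*$ is nonempty and bounded if and only if (1) is feasible, (2) is strictly feasible and $G$ is injective.*

*b) $\mathcal D^*$ is nonempty and bounded if and only if (2) is feasible and (1) is strictly feasible.*

*In both cases $p^*=d^*$.*

We call the pair *regular* if both $\mathcal P^*$ and $\mathcal D^*$ are nonempty and bounded. By Theorem 1, this holds if and only if (1) is strictly feasible and $\mathcal P^*$ is nonempty and bounded.

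An *affine family* is a pair (1), (2) with a fixed cone, in which $G,g,c$ are real affine functions of $t\in\mathbb R^k$. It is an *SOC family* if $K$ is a product of three-dimensional second-order cones. We identify such a cone with the self-dual cone of $2\times2$ positive semidefinite matrices. A linear inequality $r\ge0$ is written as $rI_2\succeq0$.

The next lemma is classical (see [3, 4]). A short proof is included in the Appendix.

**Lemma 2.** *Consider an affine family satisfying Assumption 1, and let $U$ be the set of parameters at which it is regular.*

*a) $U$ is open and semialgebraic. On $U$, the optimal solutions are locally bounded and $p^*$ is semialgebraic and locally Lipschitz.*

*b) $p^*$ is lower semicontinuous at every $t$ for which $\mathcal P^*(t)$ is nonempty and bounded.*

### 2.2. Semialgebraic sets and Lipschitz cells

We use the basic facts of semialgebraic geometry from [17]. An $L$-Lipschitz semialgebraic function $f$ on a nonempty set $T$ has the $L$-Lipschitz semialgebraic extension

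$$s\mapsto\inf_{s'\in T}\big(f(s')+L|s-s'|\big).\tag{3}$$

A *Lipschitz cell* in $\mathbb R^k$ is a set given, after a permutation of coordinates, by

$$\alpha_j(s_1,\dots,s_{j-1})<s_j<\beta_j(s_1,\dots,s_{j-1}),\qquad j=1,\dots,k.\tag{4}$$

Here each $\alpha_j,\beta_j$ is a Lipschitz semialgebraic function on $\mathbb R^{j-1}$ or is identically infinite, and $\alpha_j<\beta_j$ on the set given by the first $j-1$ conditions. The following theorem is due to Pawłucki [18] and refines a result of Kurdyka [19].

**Theorem 3.** *Every open semialgebraic set is the union of a nowhere dense semialgebraic set and finitely many Lipschitz cells. On each of these cells, every $C^1$ function with bounded gradient is Lipschitz.*

We need three estimates of a standard type. Their proofs are in the Appendix. We write $s_{\ne j}$ for $s$ with the $j$-th coordinate removed, and $C$ for a positive real constant.

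**Lemma 4.** *a) For a cell $T$ as in (4), let $d_T(s)$ be the maximum of $0$ and of all $\alpha_j-s_j$ and $s_j-\beta_j$. Then $d_T=0$ on $\operatorname{cl}(T)$ and $\operatorname{dist}(s,T)\le Cd_T(s)$ on $\mathbb R^k$.*

*b) For a nonempty nowhere dense semialgebraic set $Z\subset\mathbb R^k$ there are finitely many indices $j_i$ and Lipschitz semialgebraic functions $\theta_i$ such that*
$$\min_i|s_{j_i}-\theta_i(s_{\ne j_i})|\le C\operatorname{dist}(s,Z)\quad\text{on }\mathbb R^k.$$

*c) For a semialgebraic function $\varphi$ on $\mathbb R^k$, $k\ge1$, there is a nonempty closed nowhere dense semialgebraic set $Z$ outside which $\varphi$ is $C^1$ and $\operatorname{dist}(s,Z)\,|\nabla\varphi(s)|\le C|\varphi(s)|$.*

### 2.3. Bounded elements of a real closed field

Let $F\supseteq\mathbb R$ be a real closed field. Semialgebraic sets and functions extend to $F$ and keep their first-order properties. We denote the extensions by the same symbols. For $t\in F^k$, the values $\varphi(t)$ of all real semialgebraic functions form the real closure $\mathbb R\langle t\rangle$ of $\mathbb R(t)$ in $F$.

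We call $t$ *generic* if its coordinates are algebraically independent over $\mathbb R$, i.e. if it lies in no nowhere dense real semialgebraic set. In this case every $y=\varphi(t)$ has a well-defined gradient $\nabla y=(\nabla\varphi)(t)$.

Let $\mathcal O$ be the ring of elements of $F$ bounded in absolute value by a real number, and let $\mathfrak m$ be its ideal of infinitesimals. Each $a\in\mathcal O$ has a standard part $\operatorname{st}(a)\in\mathbb R$ with $a-\operatorname{st}(a)\in\mathfrak m$. We write $a\lesssim b$ if $a\in b\mathcal O$, $a\ll b$ if $a\in b\mathfrak m$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

An $\mathbb R$-subalgebra $B\subseteq\mathcal O$ will be called *Hensel closed* if it contains every $z\in\mathcal O$ such that $P(z)=0$ and $P'(z)\notin\mathfrak m$ for some $P\in B[X]$. Such a $B$ contains the inverses of its elements outside $\mathfrak m$, and it is a henselian local ring because $\mathcal O$ is. Let $H(\Sigma)$ be the smallest Hensel closed subalgebra containing $\Sigma\subseteq\mathcal O$. It is the union of the algebras $H(\Sigma_0)$ over the finite subsets $\Sigma_0\subseteq\Sigma$.

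Let $\mathcal N_r$ be the ring of germs of Nash (analytic semialgebraic) functions at $0\in\mathbb R^r$. It is a Noetherian local ring, equal to the henselization of the polynomial ring localized at the origin [17, Chapter 8]. We will use two properties.

**(p1)** If $u\in\mathfrak m^r$, then $H(\{u_1,\dots,u_r\})=\{\Psi(u)\mid\Psi\in\mathcal N_r\}$.

**(p2)** Let $\mathbb R\subseteq L\subseteq F$ be a field whose value group $L^\times/\!\asymp$ is divisible, and let $L^{rc}$ be its real closure in $F$. Then $\mathcal O\cap L^{rc}=H(\mathcal O\cap L)$.

Both follow from the universal property of henselization [20]. In (p1), the right-hand side is Hensel closed by the implicit function theorem. In (p2), the henselization of $L$ has residue field $\mathbb R$ and a divisible value group, so it is real closed [21, Section 4.3] and equals $L^{rc}$.

## 3. Two-point identities for Lipschitz functions

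### 3.1. Controlled elements

Fix $t\in\mathcal O^k$ and put $\mathcal A=\mathcal O\otimes_{\mathbb R}\mathcal O$. For $a\in\mathcal O$ we write $a$ for $a\otimes1$, $\bar a$ for $1\otimes a$, and $\Delta a=a-\bar a$. One may think of $a$ and $\bar a$ as the values of a bounded function at two points. We have $\Delta(ab)=a\Delta b+\bar b\Delta a$.

Let $\mathcal S$ be the set of finite sums of products $p\bar q$ with $p,q\in\mathcal O$ and $p,q\ge0$. Let $\mathcal C$ be the set of finite sums

$$\sum_{j=1}^k h_j\,\Delta t_j+\sum_l\sigma_l\,(\Delta u_l)^2,\qquad h_j\in\mathcal A,\ \sigma_l\in\mathcal S,\ u_l\in\mathcal O.\tag{5}$$

The set $\mathcal C$ is closed under addition, under multiplication by $\mathcal S$, and under the exchange of the two tensor factors. Since $\mathcal A=\mathcal S-\mathcal S$, the set $\mathcal I=\mathcal C\cap(-\mathcal C)$ is an ideal.

We call $a\in\mathcal O$ *controlled* if $\Delta a\in\mathcal I$. By the exchange of factors, this is equivalent to $\Delta a\in\mathcal C$. The controlled elements form an $\mathbb R$-algebra containing $t_1,\dots,t_k$. For instance, if $t_1=u^2$ with $u>0$, then $u^3$ is controlled, since
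$$\Delta(u^3)=\tfrac32\bar u\,\Delta t_1+(u+\tfrac12\bar u)(\Delta u)^2.$$

For a controlled $\varepsilon>0$ we define
$$\mathcal O_\varepsilon=\{z\in\mathcal O\mid\varepsilon\Delta z\in\mathcal I\}=\{z\in\mathcal O\mid\varepsilon z\text{ is controlled}\}.$$
The product rule shows that the two descriptions agree and that $\mathcal O_\varepsilon$ is an $\mathbb R$-algebra.

**Lemma 5.** *Let $\varepsilon>0$ be controlled.*

*a) If $a,z\in\mathcal O$, $a>0$, $\varepsilon\lesssim a$ and $a\Delta z\in\mathcal C$, then $z\in\mathcal O_\varepsilon$. In particular, $\mathcal O_\mu\subseteq\mathcal O_\varepsilon$ for every controlled $\mu>0$ with $\varepsilon\lesssim\mu$.*

*b) $\mathcal O_\varepsilon$ is Hensel closed.*

*c) Let $x,y>0$ be controlled with $x\lesssim y$, and let $z=(x/y)^r$ for a rational $r\in(0,1]$. If $\varepsilon z\lesssim x$, then $z\in\mathcal O_\varepsilon$.*

*Proof.* a) Multiplication by $\varepsilon/a\in\mathcal S$ gives $\varepsilon\Delta z\in\mathcal C$. The exchange of factors gives $-\bar\varepsilon\Delta z\in\mathcal C$. Since $\varepsilon-\bar\varepsilon\in\mathcal I$, also $-\varepsilon\Delta z\in\mathcal C$.

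b) Extend the standard part to $\mathcal A$ by $\operatorname{st}(a\bar b)=\operatorname{st}(a)\operatorname{st}(b)$. We first note that
$$W\in\mathcal A,\ \operatorname{st}(W)>0\ \Longrightarrow\ W\in\mathcal S.\tag{6}$$
Indeed, $W-\operatorname{st}(W)$ is a finite sum of terms $\pm a\bar b$ with $a,b\ge0$ and one of $a,b$ infinitesimal. Suppose that $a\in\mathfrak m$ and $b\le R$ for a real $R>0$. For every real $\eta>0$ we have $\eta-a\bar b=(\eta-Ra)+a(R-\bar b)\in\mathcal S$. The other case is symmetric, and (6) follows.

Let $P=\sum a_iX^i$ with $a_i\in\mathcal O_\varepsilon$, and let $z\in\mathcal O$ satisfy $P(z)=0$ and $\pi:=P'(z)\notin\mathfrak m$. We may assume $\pi>0$. From $0=\sum z^i\Delta a_i+\sum\bar a_i\Delta(z^i)$ we obtain
$$\varepsilon W\Delta z\in\mathcal I,\qquad W=\sum_i\bar a_i\sum_{l=0}^{i-1}z^l\bar z^{\,i-1-l}=\bar\pi+V\Delta z$$
for some $V\in\mathcal A$. Put $\eta=\operatorname{st}(\pi)/2$. By (6), $W-\eta\in\mathcal S$, and so
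$$-\eta\varepsilon(\Delta z)^2=(W-\eta)\varepsilon(\Delta z)^2-(\varepsilon W\Delta z)\Delta z\in\mathcal C.$$
Since $\varepsilon(\Delta z)^2\in\mathcal C$, we get $\varepsilon(\Delta z)^2\in\mathcal I$. Hence $\bar\pi\varepsilon\Delta z=\varepsilon W\Delta z-V\varepsilon(\Delta z)^2\in\mathcal I$. As $\bar\pi$ is invertible, $z\in\mathcal O_\varepsilon$.

c) Let $r=p/n$ and $\zeta=(x/y)^{1/n}\in\mathcal O$. Since $y$ and $y\zeta^n=x$ are controlled, $y\Delta(\zeta^n)\in\mathcal I$. With $m_i=\zeta^{n-1-i}\bar\zeta^{\,i}$ we have
$$n\zeta^{n-p}\Delta(\zeta^p)-p\Delta(\zeta^n)=\Delta\zeta\sum_{0\le i<p\le j<n}(m_i-m_j).$$
The right-hand side lies in $\mathcal S(\Delta\zeta)^2$, because $m_i-m_{i+1}\in\mathcal S\Delta\zeta$. Multiplying by $y/n$ gives $y\zeta^{n-p}\Delta z\in\mathcal C$. Since $y\zeta^{n-p}=x/z$, part a) applies. $\square$

### 3.2. Lipschitz functions are controlled

**Theorem 6.** *If $t\in\mathcal O^k$ is generic and $f:\mathbb R^k\to\mathbb R$ is Lipschitz and semialgebraic, then $f(t)$ is controlled.*

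*Proof.* We keep $\mathcal C$ fixed and prove the assertion for every generic tuple of controlled elements, by induction on its length. The tuple is again denoted by $t$ and its length by $k$. The case $k=0$ is trivial.

*Choice of a coordinate.* There is an index $j$ with the following property: for every nonempty nowhere dense semialgebraic $Z$, some Lipschitz semialgebraic $\theta$ satisfies
$$|t_j-\theta(t_{\ne j})|\lesssim\operatorname{dist}(t,Z).\tag{7}$$
Otherwise each $j$ would have a counterexample $Z_j$, and Lemma 4 b) applied to $\bigcup Z_j$ would give a contradiction. We assume $j=k$ and put
$$\hat t=(t_1,\dots,t_{k-1}),\qquad F_0=\mathbb R\langle\hat t\rangle,\qquad\mathcal O_0=\mathcal O\cap F_0.$$

Let $\Theta\subseteq\mathcal O_0$ be the set of values at $\hat t$ of Lipschitz semialgebraic functions, and let $D=\{|t_k-\theta|\mid\theta\in\Theta\}$. By induction, the elements of $\Theta$ and $D$ are controlled. The elements of $D$ are positive. Moreover, $f(\hat t,\theta)\in\Theta$ for every $\theta\in\Theta$. It therefore suffices to find $\theta\in\Theta$ such that

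$$\frac{f(t)-f(\hat t,\theta)}{t_k-\theta}\in\mathcal O_\delta,\qquad\text{where }\delta=|t_k-\theta|.\tag{8}$$

We will use four observations.

**(c1)** *If $y\in\mathcal O_0$ and $|\nabla y|\lesssim1$, then $y\in\Theta$.* A function representing $y$ has a bounded gradient on an open semialgebraic set containing $\hat t$. The point $\hat t$ lies in one of the cells from Theorem 3, and we extend the function from that cell by (3).

**(c2)** *For every $a\in F_0$ there is $\delta\in D$ with $\delta\lesssim|t_k-a|$.* This is (7) for the graph of a function representing $a$.

**(c3)** *For every $y\in F_0$ there are $\varepsilon\in\Theta$, $\varepsilon>0$, and $\delta\in D$ with $\varepsilon|\nabla y|\lesssim y$ and $\delta\lesssim\varepsilon$.* For $k=1$ take $\varepsilon=1$. Otherwise take $Z\subset\mathbb R^{k-1}$ from Lemma 4 c), put $\varepsilon=\operatorname{dist}(\hat t,Z)$, and apply (7) to $Z\times\mathbb R$.

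**(c4)** *Every $y\in\mathcal O_0$ belongs to $\mathcal O_\delta$ for some $\delta\in D$.* With $\varepsilon,\delta$ from (c3), we have $\varepsilon y\in\Theta$ by (c1). Hence $y\in\mathcal O_\varepsilon\subseteq\mathcal O_\delta$.

We now distinguish two cases.

*Case 1: some $\delta=|t_k-\theta|\in D$ satisfies $\delta\lesssim\delta'$ for all $\delta'\in D$.* The quotient in (8) belongs to $\mathcal O$, since $f$ is Lipschitz. We will show that all of $\mathcal O\cap\mathbb R\langle t\rangle$ is contained in $\mathcal O_\delta$. By (c4), $\mathcal O_0\subseteq\mathcal O_\delta$.

No $b\in F_0$ satisfies $b\asymp\delta$. Otherwise $|t_k-\theta-\lambda b|\ll\delta$ for a real $\lambda$, and (c2) would contradict the choice of $\delta$. Since $F_0$ is real closed, nonzero monomials $a\delta^q$ with $a\in F_0$ and distinct exponents $q\in\mathbb Q$ are never equivalent under $\asymp$.

We claim that every such monomial lying in $\mathcal O$ belongs to $\mathcal O_\delta$. For $q\ne0$ it is, up to sign, a positive integer power of an element $w\in\mathcal O$ of the form $(\delta/y)^{1/n}$ or $(y/\delta)^{1/n}$, where $0<y\in F_0$ and $n\ge2$. Take $\varepsilon$ from (c3) for this $y$. Then $\delta\lesssim\varepsilon$.

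First let $w=(\delta/y)^{1/n}$. The element $y_1=\min(y,\varepsilon)$ is controlled by (c1), and $\delta\lesssim y_1$. Lemma 5 c) gives $(\delta/y_1)^{1/n}\in\mathcal O_\delta$. Since $(y_1/y)^{1/n}\in\mathcal O_0$, we obtain $w\in\mathcal O_\delta$.

Next let $w=(y/\delta)^{1/n}$, so that $y\lesssim\delta\lesssim\varepsilon$. Put
$$\mu=y^{1/n}\varepsilon^{1-1/n},\qquad z=(\delta/\varepsilon)^{1-1/n}.$$
We have $|\nabla\mu|\lesssim\mu/\varepsilon\lesssim1$, so $\mu$ is controlled by (c1). Since $\mu z=\delta w\lesssim\delta$, Lemma 5 c) gives $z\in\mathcal O_\mu$. Thus $\delta w$ is controlled and $w\in\mathcal O_\delta$. The claim is proved.

Let $L=F_0(\delta^{1/n}\mid n\ge1)$. Its value group is divisible and its real closure is $\mathbb R\langle t\rangle$. Write an element of $\mathcal O\cap L$ as a quotient of two sums of monomials, each with distinct exponents, and divide both sums by the largest monomial of the denominator. All monomials then lie in $\mathcal O$, and the denominator has standard part $1$. By the claim and Lemma 5 b), $\mathcal O\cap L\subseteq\mathcal O_\delta$. By (p2), $\mathcal O\cap\mathbb R\langle t\rangle\subseteq\mathcal O_\delta$, which proves (8).

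*Case 2: for every $\delta\in D$ there is $\delta'\in D$ with $\delta'\ll\delta$.* Given a finite set $\Sigma\subset F_0$, we can use (c2) to choose $\theta_0,\theta_1\in\Theta$ with
$$|t_k-\theta_1|\ll|t_k-\theta_0|\ll|t_k-a|\quad\text{for all }a\in\Sigma.$$
Put $b=|\theta_1-\theta_0|$ and $s=(t_k-\theta_1)/b$. Then $b\in\Theta$, $s\in\mathfrak m$, and $b\ll\theta_1-a$ for $a\in\Sigma$.

Substitute $t_k=\theta_1+bs$ into $t_k-a$ or $(t_k-a)^2+e^2$, where $a\in\Sigma$ and $e\in F_0$. The result is an element of $F_0^\times$ times an element of $1+s\mathcal O_0[s]$. Every nonzero polynomial over $F_0$ is a constant times a product of such factors, for a suitable $\Sigma$. Hence $F_0(t_k)$ has the same divisible value group as $F_0$. Also, each element of $\mathcal O\cap F_0(t_k)$ lies in $H(\mathcal O_0\cup\{s\})$ whenever $\Sigma$ is large enough. By (p2) and (p1), for a large enough $\Sigma$ we have
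$$f(t)=\Psi(u,s),\qquad\Psi\in\mathcal N_{r+1},\quad u\in(\mathfrak m\cap F_0)^r.$$

We include in $\Sigma$ the finitely many points at which $f(\hat t,\cdot)$ is not Nash. Then, for a small real $\eta>0$,
$$f(\hat t,\theta_1+b\sigma)=\Psi(u,\sigma)\qquad\text{for all }\sigma\in F,\ |\sigma|<\eta.\tag{9}$$
Indeed, both sides are Nash functions of $\sigma$ defined over $F_0$. They agree at $s\notin F_0$, hence on an interval, and the identity theorem for Nash functions applies.

Expand $\Psi(v,\sigma)=\sum_{j\ge0}\Psi_j(v)\sigma^j$. The ideal of $\mathcal N_r$ generated by the $\Psi_j$ with $j\ge1$ is generated by some $\Psi_1,\dots,\Psi_n$. Krull's intersection theorem in $\mathcal N_{r+1}$ gives
$$\Psi-\Psi_0=\sum_{j=1}^n\Psi_j\Phi_j,\qquad\Phi_j\in\mathcal N_{r+1}.\tag{10}$$

We claim that $\kappa:=\max_{1\le j\le n}|\Psi_j(u)|\lesssim b$. Suppose $\kappa>0$, and consider the real analytic germ
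$$\phi(\sigma)=\sum_{j=1}^n\operatorname{st}\big(\Psi_j(u)/\kappa\big)\,\Phi_j(0,\sigma).$$
By (10), its $j$-th Taylor coefficient is $\operatorname{st}(\Psi_j(u)/\kappa)$ for $1\le j\le n$. Thus $\phi(\sigma)\ne0$ for some small real $\sigma$. For this $\sigma$, (9), (10) and the Lipschitz property give
$$\kappa\asymp f(\hat t,\theta_1+b\sigma)-f(\hat t,\theta_1)\lesssim b.$$

It follows that $a_j:=\Psi_j(u)/b\in\mathcal O_0$ for $1\le j\le n$. By (c4), we can choose $\delta=|t_k-\theta|\in D$ so small that $\delta\ll b$ and all $u_i$ and $a_j$ belong to $\mathcal O_\delta$. Put $s_1=(\theta-\theta_1)/b\in\mathfrak m$. The elements $bs$ and $bs_1$ are controlled, so $s,s_1\in\mathcal O_b\subseteq\mathcal O_\delta$. By (9) and (10),
$$\frac{f(t)-f(\hat t,\theta)}{t_k-\theta}=\sum_{j=1}^na_j\,\frac{\Phi_j(u,s)-\Phi_j(u,s_1)}{s-s_1}.$$
The divided differences are Nash germs evaluated at $(u,s,s_1)$. They belong to $\mathcal O_\delta$ by (p1) and Lemma 5 b). This proves (8). $\square$

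## 4. Minimax representations

An *SOC set* is a nonempty compact set $\{x\mid Ax+a\in K\}$, where $K$ is a product of three-dimensional second-order cones. A *game function* is a function on $\mathbb R^k$ of the form

$$\gamma(t)=\min_{x\in X}\max_{y\in Y}\ell(t;x,y),\tag{11}$$

where $X,Y$ are SOC sets and $\ell$ is affine in each of $t,x,y$ separately. Game functions are semialgebraic and globally Lipschitz.

**Lemma 7.** *The game functions form a vector space that contains the affine functions and is closed under $\max$ and $\min$.*

*Proof.* Affine functions and nonnegative multiples are immediate. For sums we take products of the sets, and for $-\gamma$ we use the minimax theorem. The maximum of two game functions is
$$\min_{x_1,x_2}\ \max_{\lambda\in[0,1],\,y_1,\,y_2}\ \lambda\ell_1(t;x_1,y_1)+(1-\lambda)\ell_2(t;x_2,y_2).$$
This payoff is affine in $(\lambda,\lambda y_1,(1-\lambda)y_2)$. These vectors form an SOC set, obtained by homogenizing the constraints of $Y_1$ and $Y_2$. $\square$

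**Lemma 8.** *Let $t\in\mathcal O^k$, where $F=\mathbb R\langle t\rangle$, and let $f$ be a semialgebraic function such that $f(t)$ is controlled. Then $f$ agrees with a game function on a semialgebraic set $T$ containing $t$.*

*Proof.* The ring $\mathcal O$ is the direct limit of the algebras of bounded semialgebraic functions on the bounded semialgebraic sets containing $t$. Tensor products commute with direct limits. Hence the expression (5) for $\Delta f(t)$ gives, for one such set $T$ and all $s,s'\in T$,
$$f(s)-f(s')=\sum_j(s_j-s'_j)\,a(s)^TA_jb(s')+\sum_lp_l(s)q_l(s')\big(u_l(s)-u_l(s')\big)^2.\tag{12}$$
Here the $A_j$ are real matrices, all functions are bounded, and $p_l,q_l\ge0$.

Let $y(s')$ be the vector with the components
$$y_0=f(s'),\quad y^0=b(s'),\quad y^j=s'_jb(s'),\quad M_l=q_l(s')\begin{pmatrix}1&-u_l(s')\\-u_l(s')&u_l(s')^2\end{pmatrix}.$$
Let $Y$ be the set of points of the affine hull of $y(T)$ that satisfy all $M_l\succeq0$ and lie in a fixed box containing $y(T)$. Let $X$ be a box containing $a(T)$. Both are SOC sets. Define
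$$\ell(s;x,y)=y_0+\sum_jx^TA_j(s_jy^0-y^j).$$
Fix $s\in T$. We have $\ell(s;x,y(s))=f(s)$ for every $x$, so the value (11) is at least $f(s)$. By (12), the equation
$$\ell(s;a(s),y)+\sum_lp_l(s)\,(u_l(s),1)M_l(u_l(s),1)^T=f(s)$$
holds for $y\in y(T)$. It is affine in $y$, so it holds on $Y$. Hence the value (11) is at most $f(s)$. $\square$

**Theorem 9.** *Let $f:\mathbb R^k\to\mathbb R$ be Lipschitz and semialgebraic.*

*a) On every bounded set, $f$ agrees with a game function.*

*b) If $f$ is positively homogeneous of degree one, then $f$ is a game function.*

*Proof.* a) It suffices to consider an open cube $Q$. We use induction on $k$, the case $k=0$ being trivial. Call a semialgebraic set *good* if it is nowhere dense or if $f$ agrees on it with a game function.

Finitely many good sets cover $Q$. Otherwise the compactness theorem gives a real closed field $F\supseteq\mathbb R$ and a point $t\in F^k$ that lies in $Q$ and in no good set. This point is generic and belongs to $\mathcal O^k$, and we may take $F=\mathbb R\langle t\rangle$. Theorem 6 and Lemma 8 then give a contradiction.

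By Theorem 3, there are finitely many Lipschitz cells $T_i$ whose closures cover $Q$, and game functions $\gamma_i$ with $f=\gamma_i$ on $T_i$. The function $f-\gamma_i$ is Lipschitz. By Lemma 4 a), for a large $C$ we have $f\le\gamma_i+Cd_{T_i}$, with equality on $\operatorname{cl}(T_i)$. Thus
$$f=\min_i\,(\gamma_i+Cd_{T_i})\quad\text{on }Q.\tag{13}$$
The functions $\alpha_j,\beta_j$ in (4) depend on fewer than $k$ variables. By induction and Lemma 7, the right-hand side of (13) agrees on $Q$ with a game function.

b) The $2k$ polyhedral cones $T=\{s\mid\pm s_j\ge|s_i|\text{ for all }i\}$ cover $\mathbb R^k$. By a), on the section $s_j=\pm1$ of $T$ the function $f$ is given by a game with payoff $\ell_0+\sum_{i\ne j}s_i\ell_i$. Replacing $\ell_0$ by $\pm s_j\ell_0$ gives a game function equal to $f$ on $T$. The game function $d_T=\max_i(|s_i|\mp s_j)$ vanishes on $T$ and bounds the distance to $T$ from above. Formula (13) now holds on all of $\mathbb R^k$. $\square$

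The next lemma passes from Lipschitz to locally Lipschitz functions.

**Lemma 10.** *Let $S\subseteq\mathbb R^k$ be nonempty, locally closed and semialgebraic, and let $f:S\to\mathbb R$ be locally Lipschitz and semialgebraic. There are game functions $\gamma$ and $h\ge0$ such that $h>0$ and $\gamma=hf$ on $S$, and $\gamma=h=0$ on $\operatorname{cl}(S)\setminus S$. If $S$ is open, we may take $h=0$ outside $S$.*

*Proof.* Let $W=\{(\tau,\tau s)\mid\tau>0,\ s\in S\}$ and $\tilde f(\tau,\tau s)=f(s)$. Let $d$ be the distance to the closed cone $\operatorname{cl}(W)\setminus W$, so that $0<d(x)\le|x|$ on $W$.

The set $W_r=\{x\in W\mid\frac12\le|x|\le2,\ d(x)\ge r\}$ is compact. The supremum of $|\tilde f|$ and the Lipschitz constant of $\tilde f$ on $W_r$ are finite monotone semialgebraic functions of $r$. Hence both are at most $Cr^{-N}$ for some integer $N$ and all $r\in(0,1]$.

The function $\tilde h=d^{N+1}/|x|^N$, with $\tilde h(0)=0$, is Lipschitz and positively homogeneous. On $W$ we have $|\tilde h\tilde f|\le Cd$. To see that $\tilde h\tilde f$ is Lipschitz on $W$, take $x,x'\in W$, where by homogeneity $|x|=1$. If $|x-x'|>d(x)/2$, then $d(x),d(x')\le3|x-x'|$, and the last bound suffices. Otherwise $x,x'\in W_{d(x)/2}$ and $|\tilde h(x)-\tilde h(x')|\le C'd(x)^N|x-x'|$, and the bounds for $\tilde f$ suffice.

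The extension (3) of $\tilde h\tilde f$, denoted by $\tilde\gamma$, is positively homogeneous and vanishes on $\operatorname{cl}(W)\setminus W$. If $S$ is open, we redefine $\tilde h$ as zero outside $W$, which keeps it Lipschitz. By Theorem 9 b), $\gamma(t)=\tilde\gamma(1,t)$ and $h(t)=\tilde h(1,t)$ are game functions. $\square$

Finally, we turn game functions into conic constraints.

**Lemma 11.** *For every game function $\gamma$ there is a homogeneous system of second-order cone constraints in variables $(\lambda,v,\xi)$, with coefficients affine in $t$, such that the following holds for all $t$.*

*a) The system is solvable in $\xi$ if and only if $\lambda\ge0$ and $v\ge\lambda\gamma(t)$.*

*b) It is strictly solvable in $\xi$ if $\lambda>0$ and $v>\lambda\gamma(t)$.*

*c) For fixed $\lambda$ and $v$, the set of solutions $\xi$ is bounded.*

*Proof.* We may assume that $X=\{x\mid Ax+a\in K_1\}$ and $Y=\{y\mid By+b\in K_2\}$ have strictly feasible points. To arrange this, pass to the affine hull of each set. A $2\times2$ block that is singular at a relative interior point has a fixed null vector on the whole affine hull. It can therefore be dropped or replaced by a linear inequality that is strict at that point.

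Write $\ell(t;x,y)=\alpha(t;1,x)+\beta(t;1,x)^Ty$, where $\alpha(t;\lambda,x)$ and $\beta(t;\lambda,x)$ are linear in $(\lambda,x)$ and affine in $t$. Consider the system
$$\lambda\ge0,\quad Ax+\lambda a\in K_1,\quad z\in K_2,\quad B^Tz=-\beta(t;\lambda,x),\quad v\ge\alpha(t;\lambda,x)+b^Tz.$$
Since $Y$ is bounded, $B$ is injective. We eliminate the equation by substituting $z=N\zeta-B(B^TB)^{-1}\beta$, where the columns of $N$ form a basis of the null space of $B^T$. The coefficients remain affine in $t$, and we put $\xi=(x,\zeta)$.

For $\lambda>0$, a) is strong duality with dual attainment for the maximization over $Y$. For $\lambda=0$ we get $x=0$ and $B^Tz=0$. If $y^0$ is strictly feasible, then $b^Tz=(By^0+b)^Tz>0$ unless $z=0$. This proves a) for $\lambda=0$. It also shows that $\lambda=v=0$ forces $\xi=0$, which gives c).

The range of $B$ meets $K_2$ only at zero, so the null space of $B^T$ meets $\operatorname{int}(K_2)$ by [2, Lemma 7]. Hence the system has a strict solution with $\lambda=1$ and $v$ large. Convex combinations with a solution for $(\lambda,v)=(1,\gamma(t))$, followed by scaling, give b). $\square$

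We denote this system by $[v\ge\lambda\gamma]$. Each occurrence has its own auxiliary variables.

## 5. Optimal values and optimal solution sets

We can now prove the main result.

**Theorem 12.** *Let $U\subseteq\mathbb R^k$ be nonempty and let $f:U\to\mathbb R$. The following statements are equivalent.*

*(i) $U$ is open and semialgebraic, and $f$ is semialgebraic and locally Lipschitz.*

*(ii) There is an affine family satisfying Assumption 1 that is regular exactly on $U$ and has $p^*=d^*=f$ on $U$.*

*(iii) There is an SOC family that is regular exactly on $U$ and has $p^*=d^*=f$ on $U$.*

*Proof.* The implication (iii) $\Rightarrow$ (ii) is trivial, and (ii) $\Rightarrow$ (i) is Lemma 2 a).

Assume (i), and take $\gamma,h$ from Lemma 10 with $h=0$ outside $U$. The game functions $\gamma_1=h+\max(\gamma,0)$ and $\gamma_2=h+\max(-\gamma,0)$ are positive on $U$. Consider the SOC family
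$$\begin{aligned}\min\quad&v_1+v_2\\\text{s.t.}\quad&[v_1\ge\lambda_1\gamma_1],\quad[-1\ge\lambda_1(-h)],\\&[v_2\ge\lambda_2(-\gamma_2)],\quad[1\ge\lambda_2h].\end{aligned}$$
For $t\notin U$ the second system is infeasible.

Let $t\in U$. By Lemma 11 b), we obtain a strictly feasible point from $\lambda_1>1/h(t)>\lambda_2>0$ and large $v_1,v_2$. The optimal solutions are those with
$$\lambda_1=\lambda_2=\frac1{h(t)},\qquad v_1=\frac{\gamma_1(t)}{h(t)},\qquad v_2=-\frac{\gamma_2(t)}{h(t)}.$$
They form a nonempty bounded set by Lemma 11 a) and c), and the optimal value is $\gamma(t)/h(t)=f(t)$. By Theorem 1, the pair is regular and $d^*=p^*$. $\square$

Taking the entries of $(G,g,c)$ as the parameters, we obtain the following.

**Corollary 13.** *Fix a cone $K$ satisfying Assumption 1, for example a semidefinite or copositive cone, and fix the number of variables in (1). There is a second-order cone program, with data affine in $(G,g,c)$, that is regular exactly when the pair (1), (2) is regular and then has the same optimal value.*

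Next we consider the boundedness of the primal optimal solution set alone, and the optimal solutions themselves.

**Theorem 14.** *Let $\Omega\subset\mathbb R^k$ be nonempty, compact and semialgebraic.*

*a) A function $f:\Omega\to\mathbb R$ is semialgebraic and lower semicontinuous if and only if there is an SOC family such that, for all $t\in\Omega$, the set $\mathcal P^*(t)$ is nonempty and bounded and $p^*(t)=d^*(t)=f(t)$.*

*b) A map $\varphi:\Omega\to\mathbb R^m$ is semialgebraic and continuous if and only if there is an SOC family, regular on $\Omega$, such that $(x_1,\dots,x_m)=\varphi(t)$ for all $t\in\Omega$ and all $x\in\mathcal P^*(t)$.*

*Both statements remain true with SOC families replaced by affine families satisfying Assumption 1.*

*Proof.* Suppose that such an affine family exists. Semialgebraicity follows from the Tarski–Seidenberg theorem, and lower semicontinuity in a) is Lemma 2 b). In b), Lemma 2 a) shows that optimal solutions are locally bounded and that their limits are optimal, so $\varphi$ is continuous. It remains to construct the SOC families.

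a) After adding a constant, we may assume $f\ge1$. Partition $\Omega$ into finitely many locally closed semialgebraic sets $S_i$ on which $f$ is locally Lipschitz, for example into $C^1$ cells. Take $\gamma_i,h_i$ from Lemma 10.

The function $\psi_i=\max(\gamma_i-h_if,0)$ is bounded and upper semicontinuous on $\Omega$, and it vanishes on $\operatorname{cl}(S_i)$. Therefore $\sup\{\psi_i(t)\mid t\in\Omega,\ \operatorname{dist}(t,S_i)\le r\}$ is a semialgebraic function of $r$ that tends to zero with $r$. Hence $\psi_i^{2^n}\le C\operatorname{dist}(\cdot,S_i)$ on $\Omega$ for some $n\ge1$ and all $i$. By Theorem 9 a), the right-hand side agrees on $\Omega$ with a game function $d_i$. For $t\in\Omega$,
$$w\ge f(t)\iff\max\big(\gamma_i(t)-h_i(t)w,0\big)^{2^n}\le d_i(t)\ \text{ for all }i.\tag{14}$$
For the implication from right to left, take the index $i$ with $t\in S_i$.

Consider, for all $i$, the constraints
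$$[a_i\ge1\cdot\gamma_i],\quad[b_i\ge w(-h_i)],\quad r_{i0}\ge a_i+b_i,\quad r_{i,l+1}\ge r_{il}^2\ \ (0\le l<n),\quad[e-r_{in}\ge1\cdot(-d_i)].\tag{15}$$
For fixed $t,w,e$, all the remaining variables are bounded. For $t\in\Omega$ and $e=0$, the system is solvable if and only if $w\ge f(t)$, by (14). Minimizing $w$ subject to (15) with $e=0$ proves a).

b) After an affine change of variables, we may assume $1\le\varphi_j\le2$ for all $j$. For each $j$, impose (15) once with $(f,w)=(\varphi_j,x_j)$ and once with $(f,w)=(3-\varphi_j,3-x_j)$. Use a common variable $e\ge0$ and minimize it.

The choice $x_j=3/2$ with $e$ large extends to a strictly feasible point. For $t\in\Omega$ the optimal value is zero, every optimal solution has $x_j=\varphi_j(t)$, and $\mathcal P^*(t)$ is bounded. By Theorem 1, the family is regular on $\Omega$. $\square$

**Example 15.** The largest eigenvalue of a symmetric $n\times n$ matrix $M$ is a Lipschitz semialgebraic function of $M$. By Theorem 12, it is the optimal value of an SOC family that is affine in $M$ and regular for every $M$. For $n\ge3$ this is impossible if only $g$ depends on $M$, because the constraint $c^Tx\le0$ would then give a second-order cone representation of the semidefinite cone, contrary to [9]. Theorem 12 applies equally to the other eigenvalues, including those that are neither convex nor concave.

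**Remark 16.** Second-order cones cannot be replaced by polyhedral cones in Theorem 12. The optimal value of an affine family of linear programs is piecewise rational, and $\sqrt{1+t^2}$ is not. Since closed convex cones of dimension at most two are polyhedral, three is the smallest possible dimension of the factors.

The characterizations are summarized in Table 1.

**Table 1:** Objects obtained from affine families satisfying Assumption 1. All of them are obtained from SOC families.

| Nonempty and bounded | Parameter set | Object | Exact class |
|---|---|---|---|
| $\mathcal P^*$ and $\mathcal D^*$ | open, semialgebraic | optimal value | locally Lipschitz, semialgebraic |
| $\mathcal P^*$ | compact, semialgebraic | optimal value | lower semicontinuous, semialgebraic |
| $\mathcal P^*$ and $\mathcal D^*$ | compact, semialgebraic | uniquely determined optimal variables | continuous, semialgebraic |

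## 6. Conclusions

We have determined the optimal value functions of affine families of conic programs over proper semialgebraic cones with nonempty bounded optimal solution sets. They are exactly the locally Lipschitz semialgebraic functions, so the classical sensitivity theorem has a full converse in this class. Three-dimensional second-order cones already produce all these functions, in contrast to the situation for ordinary conic representations.

The proof uses a compactness argument and gives no estimate of the number of cones. In particular, Corollary 13 is not a polynomial-time reduction. Bounds on the size of the representations, and extensions to cones that are not semialgebraic, are not addressed here.

## Appendix A. Proofs of auxiliary lemmas

**Proof** (Lemma 2). Suppose that $G(t_0)$ is injective and that $y^0$ is strictly feasible for (2) at $t_0$. Then
$$y^0(t)=y^0+G(G^TG)^{-1}(c-G^Ty^0),$$
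with the data taken at $t$, is continuous and strictly feasible near $t_0$. Under the assumption of b), Theorem 1 provides such points $y^0$ with objective value arbitrarily close to $p^*(t_0)$. Weak duality then proves b).

A strictly feasible point $x^0$ of (1) also remains strictly feasible near $t_0$, so $U$ is open. Semialgebraicity follows from the Tarski–Seidenberg theorem. Optimal solutions $x_t,y_t$ at $t$ satisfy
$$y_t^T(Gx^0+g)+y^0(t)^T(Gx_t+g)=c^Tx^0+g^Ty^0(t).$$
This bounds $y_t$ and $Gx_t+g$, and hence $x_t$, uniformly near $t_0$. With $\mathcal L(t;x,y)=c(t)^Tx-y^T(G(t)x+g(t))$ we obtain, for $s,t$ near $t_0$,
$$p^*(t)-p^*(s)\le\mathcal L(t;x_s,y_t)-\mathcal L(s;x_s,y_t)\le C|t-s|.\qquad\square$$

**Proof** (Lemma 4). a) The closure of $T$ is given by the non-strict inequalities in (4). Given $s$, choose $\tilde s_1,\tilde s_2,\dots$ successively, with $\tilde s_j$ the point nearest to $s_j$ in the interval $[\alpha_j,\beta_j]$ taken at $(\tilde s_1,\dots,\tilde s_{j-1})$. Then $\tilde s\in\operatorname{cl}(T)$ and $|s_j-\tilde s_j|\le d_T(s)+C\sum_{i<j}|s_i-\tilde s_i|$. The claim follows.

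b) Apply Theorem 3 to the complement of $\operatorname{cl}(Z)$. The closures of the cells cover $\mathbb R^k$, so $Z$ lies in the union of their boundaries. These are contained in finitely many graphs $s_j=\theta(s_{\ne j})$ of Lipschitz semialgebraic functions. If $\theta$ is $L$-Lipschitz, the distance from $s$ to its graph is at least $|s_j-\theta(s_{\ne j})|/(1+L)$.

c) Outside a closed nowhere dense semialgebraic set $Z_0\ne\emptyset$, the function $\varphi$ is Nash and is locally either zero or nowhere zero. Choose a square-free polynomial $P(s,Y)$ of positive degree in $Y$, not divisible by $Y$, such that $P(s,\varphi(s))=0$ whenever $\varphi(s)\ne0$. Let $p$ be its total degree. Let $R(s)\not\equiv0$ be the product of its discriminant, leading coefficient and constant coefficient with respect to $Y$. Put
$$Z_j=\{s\in\mathbb R^k\mid R(s+\mathrm i\tau e_j)=0\text{ for some }\tau\in\mathbb R\}.$$
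This semialgebraic set meets almost every line parallel to $e_j$ in a finite set, so it is nowhere dense. Let $Z$ be the closure of $Z_0\cup Z_1\cup\dots\cup Z_k$.

Take $s\notin Z$ with $\varphi(s)\ne0$, and put $r=\operatorname{dist}(s,Z)$. The polynomial $R(s+\sigma e_j)$ has no zero in the complex disc $|\sigma|<r$. Hence $\varphi(s+\sigma e_j)$ continues to this disc as a holomorphic, nowhere zero, simple root $\exp(\chi(\sigma))$ of $P$.

If $\chi$ is not constant, this root takes each value $Y_0$ at most $p$ times. Otherwise $P(s+\sigma e_j,Y_0)$ would vanish identically, and the simple root would be the constant $Y_0$. Therefore the image of $\chi$ contains no disc of radius greater than $\pi p$. By Bloch's theorem, $r|\chi'(0)|\le Cp$ with an absolute constant $C$. Since $\chi'(0)=\partial_j\varphi(s)/\varphi(s)$, the claim follows. $\square$
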